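# Nearly Linear Time Evaluation of the Semidefinite Voltage Stability Margin in Lossless Inductive Networks of Any Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program of Molzahn, Lesieutre and DeMarco certifies power flow insolvability and bounds the loading margin. For lossless networks with inductive lines, $n$ buses and $m$ lines, we give a randomized algorithm that solves this program to relative accuracy $\varepsilon$ in $m(\log n/\varepsilon)^{O(1)}$ arithmetic operations and returns the certificate. The topology, the placement of PQ and PV buses, and the active power injections are arbitrary. Susceptances and no-load voltages must lie in a polynomial range. The stated bound holds when no PQ bus injects reactive power; otherwise it acquires a factor polynomial in the linearized voltage rise. The result also applies to single-source networks with a uniform resistance-to-reactance ratio.

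## I. Introduction

When a power flow iteration fails to converge, the engineer needs to know whether a solution exists. Reference [1] answers this question in one direction, using the semidefinite relaxation of [2], [3]. Its semidefinite program (SDP) yields a power injection margin $\eta$ and a controlled voltage margin $\sqrt\eta$. If $\eta<1$, the equations are insolvable. The cost of the SDP limits its use, and [1] closes by asking whether the structure of the power flow equations permits a fast solution for large systems.

The established answer is chordal decomposition [4], [5]. References [6] and [7] prove running times for sparse SDPs that are polynomial in the treewidth, and the bound in [7] is nearly linear in $n$. These methods allow losses and give high accuracy. They are not nearly linear on general networks, since even a square grid has treewidth of order $\sqrt n$. Explicit conditions such as those in [8]–[10] are cheaper, but they certify solvability and do not evaluate $\eta$.

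Nearly linear time algorithms without a treewidth assumption are known for relaxations such as that of maximum cut [11] and for approximate undirected maximum flow [12], [13]. They do not apply directly here. The power flow SDP has signed equality constraints, and mismatches of order $n^{-2}$ at each bus can almost double the margin (Section VI). A method whose cost is polynomial in the inverse mismatch tolerance therefore loses powers of $n$.

In this paper, we evaluate the margin to relative accuracy $\varepsilon$ in time $m(\log n/\varepsilon)^{O(1)}$ on lossless inductive networks of any topology, with polynomially bounded data and no reactive injection at PQ buses. Reactive injection is allowed at a cost that depends on the voltage rise it causes. We know of no earlier nearly linear bound for this SDP without a restriction on topology.

Two facts make this possible. First, every normalized certificate has polylogarithmic size with respect to an explicit norm on mismatches. Second, a violation of the semidefinite constraint that is not concentrated on a few buses can be turned, with one linear solve, into a violation whose mismatch is bounded in that norm.

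The surrounding tools are borrowed. Refining a crude norm into an accurate algorithm is the strategy of Sherman [12]. The inner iteration is matrix multiplicative weights [11], and the outer one is the $p$-norm perceptron [17]. We use random projections as in [18] and a Fourier argument like that of [19]. The norm used at PQ buses is modeled on the form-boundedness criterion of [20].

Section II describes the model and states the result. Section III constructs the norm and bounds the certificates. Section IV tests a candidate certificate, and Section V computes the margins. An example and open questions follow.

## II. Power Flow Equations Overview

### A. Network Model

The network is connected and has $n\ge3$ buses and $m$ lines, with parallel lines merged. Its admittance matrix is $j\mathbf B$, where $\mathbf B$ is real and symmetric and $\mathbf B_{ik}>0$ for every line $(i,k)$. Let $\mathcal G$ contain the slack and PV buses, and let $\mathcal L$ contain the PQ buses.

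**Assumption.** There is a positive no-load voltage profile $E$, equal to the setpoints on $\mathcal G$ and satisfying $(\mathbf BE)_k=0$ on $\mathcal L$. The line susceptances and the entries of $E$ lie in $[n^{-c},n^c]$ for a constant $c$.

Without shunts, $E$ always exists, lies between the extreme setpoints, and is found by one linear solve. With shunts, we take $E$ as part of the input. Implied constants may depend on $c$, and we write $\Lambda=\ln n$.

Give line $e=(i,k)$ the weight $b_e=\mathbf B_{ik}E_iE_k$, and let $L$ be the Laplacian with these weights. Write the voltage at bus $k$ as $E_kv_k$. With a star denoting conjugation, the power flow equations are

$$v_k^*(Lv)_k=Q_k+jP_k\quad(k\in\mathcal L),\qquad \operatorname{Im}v_k^*(Lv)_k=P_k,\quad |v_k|^2=1\quad(k\in\mathcal G).\tag{1}$$

The slack injection is defined by $\sum_kP_k=0$.

A *data vector* is a pair $z=(s,d)\in\mathbb C^n\times\mathbb R^{\mathcal G}$ with $\sum_k\operatorname{Im}s_k=0$ and $\operatorname{Re}s=0$ on $\mathcal G$. Let $r(v)$ be the data vector formed by the left sides of (1). Set $Q=0$ on $\mathcal G$ and $s^0=Q+jP$. At injection multiplier $t$, the equations read

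$$r(v)=z_t:=(ts^0,\mathbf 1).$$

For a complex matrix $V$ with rows $V_k$, let $r(V)$ be the sum of $r$ over its columns. Quadratic forms are extended to matrices in the same way.

### B. Margin and Main Result

A *multiplier* is a pair $y=(\nu,\mu)$, where $\nu=\gamma-j\lambda\in\mathbb C^n$, $\gamma=0$ on $\mathcal G$, and $\mu$ is real and supported on $\mathcal G$. Define

$$\langle y,z\rangle=\operatorname{Re}\sum_k\nu_ks_k+\sum_{k\in\mathcal G}\mu_kd_k,\qquad A_y(v)=\langle y,r(v)\rangle .$$

If the Hermitian form $A_y$ is positive semidefinite and $\langle y,z_t\rangle<0$, then no solution exists at multiplier $t$. We call such a $y$ a *certificate*. In these variables the SDP of [1] is

$$\frac1\eta=\max\Big\{-\langle y,(s^0,0)\rangle:\ A_y\succeq0,\ \sum_k\mu_k=1\Big\}.\tag{2}$$

The extra active power multiplier at the slack bus has no effect, since adding a constant to $\lambda$ changes nothing.

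For a bus function $p$, let $Xp$ be the function that vanishes on $\mathcal G$ and satisfies $LXp=p$ on $\mathcal L$. The matrix $X$ is symmetric and entrywise nonnegative. We denote its $k$th column by $X^k$. The number $t(XQ)_k$ is the linearized relative voltage rise at bus $k$. Set

$$\Gamma(t)=1+2t\max_k(XQ)_k\ \ge1 .$$

**Theorem 1.** *Consider a lossless inductive network satisfying the Assumption, with $s^0\ne0$ and $0<\varepsilon<1$. There is a randomized algorithm with the following guarantees, each holding with probability at least $1-1/n$.*

*(a) If $\eta$ is finite, it uses $m(\Gamma(\eta)\Lambda/\varepsilon)^{O(1)}$ operations and returns a number $\hat\eta\in[\eta,(1+\varepsilon)\eta]$ together with a certificate at multiplier $\hat\eta$.*

*(b) Whether or not $\eta$ is finite, in $m(\Gamma(1)\Lambda/\varepsilon)^{O(1)}$ operations it either returns a certificate for the specified injections or correctly reports that $\eta\ge1-\varepsilon$.*

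*If $Q_k\le0$ at all PQ buses, then $\Gamma\equiv1$ and $\eta$ is finite.*

Real arithmetic operations, square roots and Gaussian samples have unit cost.

The theorem also covers networks without PV buses whose admittance matrix is $e^{j\phi}j\mathbf B$, as happens for a uniform resistance-to-reactance ratio without shunts. Multiplying the specified complex powers by $e^{j\phi}$ makes such a problem lossless, and $\Gamma$ is then computed from the rotated powers.

### C. Notation

For a bus function $u$ and a line $e=(i,k)$, put $\nabla u=u_i-u_k$ and $\bar u=(u_i+u_k)/2$. For a line function $f$, put

$$\int f=\sum_eb_ef_e,\qquad f^\sharp_k=\sum_{e\ni k}b_ef_e .$$

Ordinary integrals always carry a differential. We use the identities

$$\nabla(uw)=\bar u\nabla w+\bar w\nabla u,\qquad \sum_ku_k(Lw)_k=\int\nabla u\nabla w,\qquad\sum_kw_kf_k^\sharp=2\int\bar wf .$$

Write $(a,a')=\sum_ia_i^*a'_i$ for rows $a,a'$. For any multiplier $y$ and real bus function $w$, the identities give

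$$A_y(V)=\int\bar\gamma|\nabla V|^2+\operatorname{Re}\int\nabla\nu\,(\bar V,\nabla V)+\sum_k\mu_k|V_k|^2,\tag{3}$$

$$\sum_kw_k\operatorname{Re}(V_k,(LV)_k)=\int\bar w|\nabla V|^2+\tfrac12\sum_k(Lw)_k|V_k|^2 .\tag{4}$$

For a bus function $p\ge0$, let $y^p$ have $\nu=2Xp$, and $\mu=p-LXp$ on $\mathcal G$. Then $\mu\ge0$ and $\sum_k\mu_k=\|p\|_1$. By (4),

$$A_{y^p}(V)=2\int\overline{Xp}\,|\nabla V|^2+\sum_kp_k|V_k|^2 .\tag{5}$$

Let $H$ extend a function on $\mathcal G$ to all buses so that $LHu=0$ on $\mathcal L$. The matrix $H^TLH$ is the Laplacian of the Kron-reduced network on $\mathcal G$. Denote its weights by $\hat b_{ik}$ and its cut capacities by $\hat b(S)$, and put $\mathrm{TV}(\lambda)=\sum_{i<k}\hat b_{ik}|\lambda_i-\lambda_k|$.

### D. Subroutines

We use three published randomized algorithms, each successful with high probability.

1. A positive definite, symmetric, diagonally dominant system with $O(m)$ nonzeros can be solved to relative energy-norm error $\delta$ in $m\Lambda^{O(1)}\log(1/\delta)$ operations [15]. We call this a *solve*, and treat solves as exact until Section V-C.
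2. A graph on $\mathcal G$ with $n\Lambda^{O(1)}$ edges, whose Laplacian is spectrally within a factor two of $H^TLH$, can be computed in $m\Lambda^{O(1)}$ operations [16].
3. For a connected graph with polynomially bounded capacities, one can compute in nearly linear time a laminar family of cuts with the following property. Any balanced demand that respects the capacities of these cuts can be routed with congestion $\Lambda^{O(1)}$ [13], [14].

Every cut of the Kron-reduced network has capacity between $\min_eb_e/n$ and $\sum_eb_e$. We may therefore delete polynomially negligible edges from the graph in item 2 and apply item 3 to it.

This yields a laminar family $\mathcal C$ of subsets of $\mathcal G$, and numbers $c_S$ within a constant factor of $\hat b(S)$. For every $\hat P\in\mathbb R^{\mathcal G}$ with zero sum,

$$\Big|\sum_{k\in\mathcal G}\lambda_k\hat P_k\Big|\le\Lambda^{O(1)}\,\mathrm{TV}(\lambda)\max_{S\in\mathcal C}\frac{|\hat P(S)|}{c_S}.\tag{6}$$

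To see this, sum by parts against the routing, and note that $\mathrm{TV}(\lambda)$ is the integral of the cut capacities of the level sets of $\lambda$. If $|\mathcal G|=1$, the family is empty and $\hat P=0$.

## III. Certificate Size Proof

We first estimate the potentials $Xp$ and use them to define a norm on data vectors. We then show that all feasible points of (2) are small in the dual norm. Finally, we attach to each gradient of the norm the weights needed to test it.

### A. Potential Estimates

Set $\rho_0=1/\sum_eb_e$. For a line function $f$, define

$$[f]^2=\max\Big\{\max_e|f_e|^2,\ \max_{k\in\mathcal L}\int\overline{X^k}\,|f|^2\Big\}.$$

The second quantity measures the voltage drop caused by reactive losses $b_e|f_e|^2$. Let $\Pi$ be the projection, orthogonal with respect to $\int$, onto the gradients of functions that vanish on $\mathcal G$.

**Lemma 1.** *Let $p\ge0$.*

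*(a) $[\nabla Xp]\le\max Xp$.*

*If also $\|p\|_1\le n^{O(1)}$ and $w=Xp+\rho_0$, then:*

*(b) $X(p/w)=O(\Lambda)$ entrywise, and $\int|\nabla w|^2/\bar w=O(\Lambda)\|p\|_1$.*

*(c) $\int|\Pi f|^2/\bar w=O(\Lambda^2)\int|f|^2/\bar w$ for every $f$.*

*Proof.* (a) Let $u=Xp$. Clearly $|\nabla u|\le\max u$. By (4),

$$\int\overline{X^k}|\nabla u|^2\le\sum_iX^k_iu_ip_i\le(\max u)^2 .$$

(b) The entries of $X$ are at most $n/\min_eb_e$. Hence $\ln(w/\rho_0)$ lies between $0$ and some $\Lambda'=O(\Lambda)$. It vanishes on $\mathcal G$.

The inequality $\ln x\ge1-1/x$ gives $L\ln w\ge p/w$ on $\mathcal L$, so $X(p/w)\le\ln(w/\rho_0)$. The logarithmic mean is at most the arithmetic mean, so $|\nabla w|^2/\bar w\le\nabla w\,\nabla\ln w$. Finally,

$$\int\nabla w\,\nabla\ln w=\sum_{k\in\mathcal L}p_k\ln(w_k/\rho_0)\le\Lambda'\|p\|_1 .$$

(c) Since $\Pi$ is self-adjoint, it suffices to prove the estimate with weight $\bar w$ in place of $1/\bar w$. Take $f$ real and write $\Pi f=\nabla u$, with $u=0$ on $\mathcal G$. Put

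$$I=\int\bar u^2|\nabla w|^2/\bar w,\qquad J=\int\bar w|\nabla u|^2,\qquad g=\ln(\max w/w)\in[0,\Lambda'].$$

Then

$$0\le\sum_kp_ku_k^2g_k=\int\nabla w\,\big(2\bar g\bar u\nabla u-\overline{u^2}\,\nabla\ln w\big).$$

Thus $I\le2\Lambda'\sqrt{IJ}$. By (4),

$$J\le\int\nabla u\,\nabla(wu)=\int f(\bar w\nabla u+\bar u\nabla w)\le(1+2\Lambda')\Big(J\int\bar wf^2\Big)^{1/2}.\qquad\blacksquare$$

### B. A Norm for Mismatches

For $z=(s,d)$, let $f=\nabla Xs$ and $\hat P=H^T\operatorname{Im}s$. Thus $f$ carries the PQ injections to the generators as an electrical flow, and $\hat P$ is the active power left to be exchanged among generators. With $q=2\lceil\log_2n\rceil$, define

$$T_k=\int(\overline{X^k}+\rho_0)|f|^2,\qquad N(z)^q=\sum_{k\in\mathcal G}|d_k|^q+\sum_{S\in\mathcal C}\Big|\frac{\hat P(S)}{c_S}\Big|^q+\sum_{k\in\mathcal L}T_k^{q/2}.$$

This is a norm. It is evaluated with $O(1)$ solves, because $T_k=\frac12(X(|f|^2)^\sharp)_k+\rho_0\int|f|^2$. Let $N^*(y)=\sup_{z\neq0}\langle y,z\rangle/N(z)$.

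Since $N$ is an $\ell_q$ sum of Euclidean seminorms, differentiating twice and applying Hölder's inequality gives

$$N(z+a)^2\le N(z)^2+2N(z)\langle N'(z),a\rangle+qN(a)^2 .\tag{7}$$

Here $N'(z)$ is the gradient at $z\ne0$, and $N^*(N'(z))=1$.

We have $(Xs)_k=\int f\,\nabla X^k$. Cauchy–Schwarz and Lemma 1(b) therefore give

$$\max|Xs|+[\nabla Xs]=O(\Lambda^{1/2})N(z),\qquad N^*(y^p)=O(\Lambda^{1/2})\|p\|_1 .\tag{8}$$

### C. Every Certificate Is Small

**Lemma 2.** *There is a number $R=\Lambda^{O(1)}$, $R\ge1$, such that $A_y\succeq0$ implies $N^*(y)\le R\sum_k\mu_k$.*

*Proof.* The diagonal entries of $A_y$ show that $\gamma\ge0$ and $\mu\ge0$. After increasing $\mu$ by an arbitrarily small amount and scaling, we may assume $\sum_k\mu_k=1$. We use three families of test vectors.

*Exchange among generators.* Number the buses of $\mathcal G$ in increasing order of $\lambda$. Let $v$ be the extension by $H$ of $v_k=e^{jk\theta}$. Applying $A_y(v)\ge0$ at $\theta$ and $-\theta$ gives

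$$\Big|\sum_{i<k}\hat b_{ik}(\lambda_k-\lambda_i)\sin((k-i)\theta)\Big|\le1 .$$

Multiply the sum by $\frac2\pi\sum_{l=1}^n\sin l\theta$ and integrate over $[0,\pi]$. By orthogonality, the result is $\mathrm{TV}(\lambda)$. Since $|\sum_l\sin l\theta|\le\min(n,\pi/\theta)$,

$$\mathrm{TV}(\lambda)\le2(1+\Lambda).\tag{9}$$

*Reactive loads.* Let $\sigma\ge0$ with $X\sigma\ne0$, and take $v=1-X\sigma/(2\max X\sigma)$. This vector is real and at least $1/2$, so $A_y(v)\ge0$ gives

$$\sum_k\gamma_k\sigma_k\le4\max X\sigma .\tag{10}$$

In particular $\gamma\le n^{O(1)}$, and the diagonal of $A_y$ is polynomially bounded. The entry of $A_y$ on line $e$ has modulus at least $b_e|\nabla\lambda|/2$. Hence the line function

$$\kappa=\rho_0+\bar\gamma+|\nabla\lambda|$$

lies between $\rho_0$ and $n^{O(1)}$.

*Resolvents of the multiplier.* For $\zeta=x+j\theta$ with $x>0$, take $v_k^*=1/(\zeta+\nu_k)$. Then $\nu_kv_k^*=1-\zeta v_k^*$, so

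$$\sum_k\nu_kv_k^*(Lv)_k=-\zeta\int|\nabla v|^2 .$$

The inequality $A_y(v)\ge0$ becomes

$$x\sum_{e=(i,k)}\frac{b_e|\nabla\nu|^2}{|\zeta+\nu_i|^2|\zeta+\nu_k|^2}\le\sum_{k\in\mathcal G}\frac{\mu_k}{x^2+(\theta-\lambda_k)^2}.$$

Integrate over $\theta\in\mathbb R$. The right side gives $\pi/x$. If $\kappa_e\le x$ and $|\theta-\lambda_i|\le x$, the denominator on the left is at most $130x^4$. Therefore

$$\sum_{e:\,\kappa_e\le x}b_e|\nabla\nu|^2\le65\pi x .$$

Summing over $O(\Lambda)$ dyadic ranges of $\kappa$ yields

$$D:=\int|\nabla\nu|^2/\kappa=O(\Lambda).\tag{11}$$

Now let $N(z)\le1$. The vector $s-LXs$ vanishes on $\mathcal L$ and equals $H^Ts$ on $\mathcal G$. Hence

$$\langle y,z\rangle=\operatorname{Re}\int f\,\nabla\nu+\sum_{k\in\mathcal G}\lambda_k\hat P_k+\sum_{k\in\mathcal G}\mu_kd_k .$$

The last term is at most one. The middle term is at most $\Lambda^{O(1)}$ by (6) and (9).

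For the first term, (10) with $\sigma=\frac12(|f|^2)^\sharp$ gives $\int(\rho_0+\bar\gamma)|f|^2\le5[f]^2$. By Cauchy–Schwarz, the lines with $|\nabla\lambda|\le\rho_0+\bar\gamma$ contribute at most $\sqrt{10D}\,[f]$. On the other lines $\kappa\le2|\nabla\nu|$, so they contribute at most $2D[f]$. Now apply (8) and (11). $\blacksquare$

### D. Weights for a Candidate Certificate

A *frame* for $y$ consists of a bus function $p$ and a line function $\rho\ge\rho_0$ such that, with $\omega=\overline{Xp}+\rho$,

$$p\ \ge\ |\mu|+\big(\rho+|\nabla\nu|^2/\omega\big)^\sharp,\qquad p\ge0 .\tag{12}$$

Its *mass* is $\|p\|_1$. Every frame satisfies

$$\int|\nabla\nu|^2/\omega\le\|p\|_1,\qquad\int\omega|f|^2\le2\|p\|_1[f]^2 .\tag{13}$$

Any pair $p'\ge0$, $\rho\ge\rho_0$ can be *completed* to a frame. Put $\omega'=\overline{Xp'}+\rho$ and $p=p'+|\mu|+(\rho+|\nabla\nu|^2/\omega')^\sharp$. Then $\omega\ge\omega'$, so (12) holds.

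**Lemma 3.** *For $z\ne0$, the multiplier $y=N'(z)$ has a frame of mass $O(\Lambda^2)$. Both can be computed with $O(\Lambda)$ solves, with high probability.*

*Proof.* Scale so that $N(z)=1$. Set

$$\mu_k=d_k^{q-1},\qquad\xi_S=(\hat P(S)/c_S)^{q-1},\qquad p'_k=T_k^{q/2-1},$$

with $p'=0$ on $\mathcal G$. Each of these vectors has $\ell_1$ norm $O(1)$ by Hölder's inequality. Let $h_S=H\mathbf 1_S$. Differentiation gives $\nu=\varphi-j\lambda'$, where $\varphi=0$ on $\mathcal G$ and

$$\nabla\varphi=\Pi\big((\overline{Xp'}+\|p'\|_1\rho_0)f^*\big),\qquad\lambda'=\sum_S\xi_Sh_S/c_S .$$

Since $\sum_kp'_kT_k\le1$, Lemma 1(c) gives

$$\int|\nabla\varphi|^2/(\overline{Xp'}+\rho_0)=O(\Lambda^2).$$

Fix $S$ and write $h=h_S\in[0,1]$. A direct calculation gives $h(1-h)=X(|\nabla h|^2)^\sharp$. Put

$$\omega_S=\overline{h(1-h)}+|\nabla h|^2+\rho_0c_S\ \ge\ \bar h(1-\bar h)+\rho_0c_S .$$

For almost every $x\in(0,1)$, the sum of $b_e|\nabla h|$ over the lines crossing the level $h=x$ equals $\hat b(S)$. The function $1/(x(1-x)+\rho_0c_S)$ is convex. Jensen's inequality on each line therefore gives

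$$\int\frac{|\nabla h|^2}{\omega_S}\le\hat b(S)\int_0^1\frac{dx}{x(1-x)+\rho_0c_S}=O(\Lambda)c_S .$$

Let $\rho'=\sum_S|\xi_S||\nabla h_S|^2/c_S$. Then $\int\rho'=O(1)$, and

$$\sum_S|\xi_S|\omega_S/c_S=\overline{X\rho'^\sharp}+\rho'+\|\xi\|_1\rho_0 .$$

Cauchy–Schwarz over $S$ gives

$$\int|\nabla\lambda'|^2/(\overline{X\rho'^\sharp}+\rho'+\rho_0)=O(\Lambda).$$

Completing the pair $(p'+\rho'^\sharp,\ \rho'+\rho_0)$ yields a frame of mass $O(\Lambda^2)$.

It suffices to know $\rho'$ within a factor two. For independent standard Gaussians $g_S$, one solve computes $\nabla H\sum_Sg_S(|\xi_S|/c_S)^{1/2}\mathbf 1_S$. Its value on line $e$ is a centered Gaussian of variance $\rho'_e$. Averaging $O(\Lambda)$ squared samples gives the required estimate. Sums over the laminar family take linear time. $\blacksquare$

**Lemma 4.** *If $\max_k|V_k|^2\le K$ and $[\nabla V]^2\le K$, then $N(r(V))=O(\Lambda^2K)$.*

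*Proof.* Take $K=1$. Let $y=N'(r(V))$ with the frame of Lemma 3, so that $N(r(V))=A_y(V)$. The last two terms of (3) are $O(\Lambda^2)$ by (12) and (13).

The first term equals $\int\nabla\gamma\,\nabla X\sigma$, where $\sigma=\frac12(|\nabla V|^2)^\sharp$. Here $X\sigma\le1$, so $[\nabla X\sigma]\le1$ by Lemma 1(a). Thus (13) bounds this term as well. $\blacksquare$

## IV. Testing a Candidate Certificate

Given a multiplier $y$, we want either a nearby multiplier with a positive semidefinite form, or a violation of $A_y\succeq0$ whose data vector has controlled norm. In this section $y$ comes with a frame $(p,\rho)$ of mass $O(\Lambda^2)$.

We first assume $\gamma\ge0$. Define

$$M_0(V)=\int\omega|\nabla V|^2+\sum_kp_k|V_k|^2,\qquad M(V)=M_0(V)+\int\bar\gamma|\nabla V|^2 .$$

The matrix of $M$ is real, positive definite and diagonally dominant. By (3) and (12),

$$\Big|A_y(V)-\int\bar\gamma|\nabla V|^2\Big|\le M_0(V),\qquad\text{so}\qquad -M\preceq A_y\preceq M .\tag{14}$$

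### A. Scaling Down Voltages

The bound $M(V)\le1$ controls voltages and losses only on average. The next lemma makes the control uniform by letting the voltage sag where the losses are large.

**Lemma 5.** *Let $\gamma\ge0$, $K\ge1$ and $0<\vartheta<1$, and put $\mathcal T=\{k:|V_k|^2>K\}$. Suppose that*

$$M(V)\le1,\qquad A_y(V)\le-\vartheta/4,\qquad\sum_{k\in\mathcal T}p_k|V_k|^2\le(\vartheta/48)^2 .$$

*Then one solve produces $V'$ with $A_y(V')\le-\vartheta/8$ and $N(r(V'))=O(\Lambda^4K^2/\vartheta^2)$.*

*Proof.* Let $U_k$ be the projection of $V_k$ onto the ball of radius $\sqrt K$. This map is a contraction, so $M(U)\le1$ and the first term of (3) does not increase.

The second term changes only on lines meeting $\mathcal T$. On such a line, its old and new integrands are both at most $|\nabla\nu|\max(|V_i|,|V_k|)|\nabla V|$ in modulus. By (12) and Cauchy–Schwarz, the total change is at most $2\vartheta/48$. The third term changes by at most $(\vartheta/48)^2$. Hence $A_y(U)\le-3\vartheta/16$.

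Put $\sigma=\frac12(|\nabla U|^2)^\sharp$. For a number $K'\ge K$ chosen below, solve

$$Lu=\sigma(1-u)/K'\ \text{ on }\mathcal L,\qquad u=0\ \text{ on }\mathcal G .$$

The maximum principle gives $0\le u\le1$. Set $h=1-u$ and $V'_k=h_kU_k$.

From $M(U)\le1$ we have $\sum_k(Xp)_k\sigma_k\le1$ and $\sum_k\gamma_k\sigma_k\le1$. Consequently, using (4) for the second estimate,

$$\sum_kp_ku_k=\sum_k(Xp)_k(Lu)_k\le\frac1{K'},\qquad\int\overline{Xp}\,|\nabla u|^2\le\sum_k(Xp)_ku_k(Lu)_k\le\frac1{K'} .$$

By (12), both $\int\rho|\nabla u|^2$ and $\int\bar u^2|\nabla\nu|^2/\omega$ are at most $\sum_kp_ku_k$. Thus $\int\omega|\nabla u|^2\le2/K'$, and

$$\int\bar\gamma|\nabla u|^2=\sum_k\gamma_ku_k(Lu)_k-\int\bar u\,\nabla\gamma\,\nabla u\le3/K' .$$

Now use $\nabla V'=\bar h\nabla U-\bar U\nabla u$. The square root of the first term of (3) is at most one for $U$, and it increases by at most $(3K/K')^{1/2}$. The second term changes by at most

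$$\int|\nabla\nu|\big(K|\nabla u|+2\sqrt K\,\bar u|\nabla U|\big)\le K(2\|p\|_1/K')^{1/2}+2(K/K')^{1/2}.$$

The third term is unchanged. Taking $K'$ to be a large constant multiple of $\Lambda^2K^2/\vartheta^2$ gives $A_y(V')\le-\vartheta/8$.

It remains to bound the losses of $V'$. Lemma 1(a) gives $[\nabla u]\le1$. At either endpoint $i$ of a line, $\bar h^2\le2h_i+|\nabla u|^2/2$. Since $|\nabla U|^2\le4K$,

$$\int\overline{X^k}\,\bar h^2|\nabla U|^2\le2(X(\sigma h))_k+2K[\nabla u]^2\le2K'+2K .$$

Hence $[\nabla V']^2=O(K')$, and Lemma 4 completes the proof. $\blacksquare$

### B. Nonnegative Reactive Multipliers

**Lemma 6.** *Let $\gamma\ge0$ and $0<\delta<1$. In $m(\Lambda/\delta)^{O(1)}$ operations one can find, with high probability, either*

*(i) a multiplier $y'$ with $A_{y'}\succeq0$ and $N^*(y'-y)\le\delta$, or*

*(ii) a data vector $a$ of the form $r(V)$ with $\langle y,a\rangle\le-1$ and $N(a)\le(\Lambda/\delta)^{O(1)}$.*

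*Proof.* Let $\vartheta$ be a small constant multiple of $\delta/\Lambda^3$. With $n'=m+n$, put

$$\beta=\frac2\vartheta\ln(8n'),\qquad\vartheta_1=\Big(\frac\vartheta{48}\Big)^2,\qquad J=1+\frac{8(\beta+\ln n')}{\vartheta_1},\qquad K=\frac J\vartheta .$$

Write $M=C^TC$, where the sparse matrix $C$ has one row for each line and each bus. Put $Z=M^{-1}C^T$. Then $ZC=I$ and $Z^TMZ\preceq I$.

We maintain a bus function $\chi\ge0$, initially zero, and consider

$$\Omega=Z^T(A_y+\operatorname{diag}\chi)Z,\qquad\Phi=\operatorname{tr}e^{-\beta\Omega}.$$

Initially $\Phi\le n'e^\beta$ by (14).

In each round, draw a fresh $n'\times l$ Gaussian matrix $\Xi$ with entries of variance $1/l$, where $l=O(\log(nJ))$. Compute $F=e^{-\beta\Omega/2}\Xi$. With high probability, multiplication by $\Xi$ preserves within a factor two the squared norm of every row of $I$, of $e^{-\beta\Omega/2}$, and of $Ze^{-\beta\Omega/2}$. In particular, the squared Frobenius norm $\|F\|^2$ is within a factor two of $\Phi$.

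If $\|F\|^2\le e^{\beta\vartheta}/2$, stop. Otherwise put $V=ZF/\|F\|$, so that $M(V)\le1$. Every real $x$ satisfies $(x+\vartheta/2)e^{-\beta x}\le e^{\beta\vartheta/2}/\beta$. Therefore

$$A_y(V)+\frac\vartheta2\le\frac{\operatorname{tr}F^*(\Omega+\frac\vartheta2I)F}{\|F\|^2}\le\frac{4n'e^{-\beta\vartheta/2}}\beta\le\frac\vartheta4 .$$

Let $\mathcal T=\{k:|V_k|^2>K\}$. If $\sum_{\mathcal T}p_k|V_k|^2\le\vartheta_1$, Lemma 5 gives (ii) with $a=(8/\vartheta)r(V')$.

Otherwise, add $p\mathbf 1_{\mathcal T}/\beta$ to $\chi$ and start a new round. This increases $\|\chi\|_1$ by at most $1/K$. It increases $\beta\Omega$ by $\Delta=Z^T\operatorname{diag}(p\mathbf 1_{\mathcal T})Z$, where $0\preceq\Delta\preceq I$. By the Golden–Thompson inequality,

$$\Phi_{\rm new}\le\Phi-\tfrac12\operatorname{tr}(e^{-\beta\Omega}\Delta)\le\Phi-\tfrac14\vartheta_1\|F\|^2\le(1-\vartheta_1/8)\Phi .$$

An update occurs only while $\Phi\ge1$. There are thus at most $J$ updates, and $\|\chi\|_1\le\vartheta$.

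If the iteration stops because $\|F\|$ is small, then $\Phi\le e^{\beta\vartheta}$, so $\Omega\succeq-\vartheta I$. Testing with vectors $Cv$ gives $A_y+\operatorname{diag}\chi+\vartheta M\succeq0$. By (14), $M\preceq A_y+2M_0$. Substituting this and dividing by $1+\vartheta$ shows that

$$A_y+\operatorname{diag}\chi+2\vartheta M_0\succeq0 .$$

By (12),

$$M_0(V)\le\int\overline{Xp}\,|\nabla V|^2+3\sum_kp_k|V_k|^2 .$$

Hence (5) shows that $y'=y+y^{\chi+6\vartheta p}$ has $A_{y'}\succeq0$. By (8), $N^*(y'-y)=O(\Lambda^{5/2}\vartheta)\le\delta$. This is (i).

Throughout, $\|\beta\Omega\|\le\beta+J$. The exponential can therefore be applied by a Taylor polynomial of degree $(\Lambda/\delta)^{O(1)}$. Each multiplication by $\Omega$ takes $O(1)$ solves. $\blacksquare$

### C. Reactive Multipliers of Either Sign

**Lemma 7.** *Lemma 6 holds without the hypothesis $\gamma\ge0$.*

*Proof.* Put $w=Xp+\rho_0$. On $\mathcal L$ we have $(Xp)_k\ge p_k/L_{kk}\ge\rho_0$, so $w\le2Xp$ there. For a small $\delta_1>0$, let

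$$\mathcal S=\{k:\gamma_k<-\delta_1(Xp)_k\}\subseteq\mathcal L .$$

Suppose $\sum_{\mathcal S}p_k\ge\delta_1^2$, and set $\sigma=p\mathbf 1_{\mathcal S}/w$. The data vector $(\sigma,0)$ equals $r(V)$ for the diagonal matrix $V=\operatorname{diag}\sqrt{\sigma_k/L_{kk}}$. Its norm is $O(\Lambda)$ by Lemma 1(a) and (b). Its pairing with $y$ is at most $-\delta_1^3/2$. Scaling gives (ii).

Otherwise let $\psi=\max(\delta_1Xp,-\gamma)$ and $y_1=y+(\psi,0)$. The reactive multiplier of $y_1$ is nonnegative. On lines not meeting $\mathcal S$ we have $|\nabla\psi|=\delta_1|\nabla w|$. On the others, $|\nabla\psi|\le\delta_1|\nabla w|+|\nabla\gamma|$. Lemma 1(b) and (12) give

$$\int|\nabla\psi|^2/\omega=O(\Lambda^3\delta_1^2).$$

Since $\sum_k\psi_ks_k=\int\nabla\psi\,\nabla Xs$, estimates (8) and (13) give $N^*(y_1-y)=O(\Lambda^3\delta_1)$. For $\delta_1\le1/\Lambda$, completing $(p,\rho)$ gives a frame for $y_1$ of mass $O(\Lambda^2)$.

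Apply Lemma 6 to $y_1$ with accuracy $\delta/2$, and let $K_1$ be its bound on $N(a)$. This bound does not depend on $\delta_1$. Choose $\delta_1=(\delta/\Lambda)^{O(1)}$ so that

$$N^*(y_1-y)\le\min\{\delta/2,\ 1/(2K_1)\}.$$

Outcome (i) for $y_1$ then gives (i) for $y$. Outcome (ii) gives (ii) after $a$ is doubled. $\blacksquare$

## V. Computing the Margins

### A. Test at a Given Injection Multiplier

Fix $t$. Put $\tau=N(z_t)\ge1$ and $\delta=\varepsilon/(4R)$. Start with $z=-z_t$ and $l=1$, and repeat the following steps.

1. If $N(z)<3\delta l$, stop and report that $t<(1+\varepsilon)\eta$.
2. Compute $y=N'(z)$ and its frame by Lemma 3.
3. If $\langle y,z_t\rangle\ge-2\delta$, set $a=0$. Otherwise apply Lemma 7 with accuracy $\delta/\tau$. In case (i), stop and return $y'$. In case (ii), keep its vector $a$.
4. Replace $z$ by $z+\tau a-z_t$, and increase $l$ by one.

A returned multiplier is a certificate, since $A_{y'}\succeq0$ and $\langle y',z_t\rangle<-\delta$. By Lemma 2 it has $\sum_k\mu_k>0$, so it can be normalized to a feasible point of (2). It proves that $\eta<t$.

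To check the report in step 1, suppose $t\ge(1+\varepsilon)\eta$. By Lemma 2, the feasible set of (2) is compact modulo constants in $\lambda$, so an optimal $y^\circ$ exists. It satisfies

$$\langle y^\circ,-z_t\rangle=t/\eta-1\ge\varepsilon,\qquad\langle y^\circ,r(V)\rangle\ge0\ \text{ for all }V .$$

Hence $RN(z)\ge\langle y^\circ,z\rangle\ge\varepsilon l$ at every stage. This gives $N(z)\ge4\delta l$, so step 1 never stops the test. Any report it makes is therefore correct.

Each increment $g=\tau a-z_t$ satisfies $\langle y,g\rangle\le2\delta$ and $N(g)\le K_2$, where $K_2=(\tau\Lambda/\varepsilon)^{O(1)}$ and $K_2\ge\tau$. By (7) and induction,

$$N(z)\le2\delta l+K_2\sqrt{ql}.$$

The test thus ends within $1+qK_2^2/\delta^2$ iterations. Its cost is $m(\tau\Lambda/\varepsilon)^{O(1)}$.

### B. Power Injection and Controlled Voltage Margins

We next bound $\tau$. Problem (2) is strictly feasible by (5) and has a finite value by Lemma 2. Semidefinite duality gives a matrix whose data vector is $(s^0,\eta^{-1}\mathbf 1)$. Also $r(\mathbf 1)=(0,\mathbf 1)$. Taking nonnegative combinations, every finite $t\in[0,\eta]$ has $z_t=r(V)$ for some $V$.

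For this $V$, identity (4) with $w=X^k$ reads

$$|V_k|^2+2\int\overline{X^k}\,|\nabla V|^2=1+2t(XQ)_k\le\Gamma(t)\qquad(k\in\mathcal L).$$

Thus $\max_k|V_k|^2\le\Gamma(t)$ and $[\nabla V]^2\le4\Gamma(t)$. Lemma 4 gives

$$N(z_t)=O(\Lambda^2\Gamma(t))\qquad(0\le t\le\eta).\tag{15}$$

If $Q\le0$, then $\Gamma\equiv1$, and (15) shows that $\eta$ is finite.

By Lemma 2, the number $t_0=1/(RN(s^0,0))$ is at most $\eta$. Run the test at $t_i=(1+\varepsilon)^it_0$ for $i=1,2,\dots$ until it returns a certificate.

Each tested value satisfies $t\le(1+\varepsilon)^2\eta\le4\eta$, because either it is $t_1$ or the previous test made its report. Hence

$$\tau\le4N(z_{t/4})=O(\Lambda^2\Gamma(t/4)).$$

Since $t/t_0\le R\tau$, there are $O(\varepsilon^{-1}\log(2R\tau))$ tests. The final value $\hat\eta$ satisfies $\eta<\hat\eta\le(1+\varepsilon)^2\eta$. Replacing $\varepsilon$ by $\varepsilon/3$ proves Theorem 1(a). The number $\sqrt{\hat\eta}$ approximates the controlled voltage margin within the same factor.

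For part (b), test the values $t_i<1$ and then $t=1$. If $t_0\ge1$, report at once that $\eta\ge1$. A certificate at $t\le1$ is also a certificate at $1$. If none is found, then $\eta>1/(1+\varepsilon)\ge1-\varepsilon$. Every tested value has $\Gamma(t/4)\le\Gamma(1)$.

Each random step can be given failure probability $\alpha$ at the cost of a factor $O(\log(1/\alpha))$. We allot failure probability $1/(2n)$ to the construction of $\mathcal C$ and $1/(4ni^2)$ to the $i$th test.

### C. Inexact Solves

Let $\Theta=\tau\Lambda/\varepsilon$. All matrices that we invert are diagonally dominant, with condition number at most $(n\Theta)^{O(1)}$. A test performs $\Theta^{O(1)}$ vector operations. On the range in which it is used, each has Lipschitz constant at most $\exp(\Theta^{O(1)})$.

Run the solves, including the one for $E$, and the Taylor expansions to accuracy $\exp(-\Theta^{C})$ for a large constant $C$. This costs a further factor $\Theta^{O(1)}$. Every computed vector is then within $\exp(-C\Theta)$ of the corresponding vector in an exact run that makes the same branching decisions.

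Such errors do not affect the decisions' validity. The thresholds defining $\mathcal T$ and $\mathcal S$ can be halved, so that the computed sets contain the exact ones, and the scalar comparisons can be given constant-factor slack. Only constants in the proofs change.

Finally, add $y^p$ to the returned multiplier, with $p$ uniform and of total mass a small constant multiple of $\delta/(\tau\Lambda)$. By (5), this makes the form positive definite by a margin larger than the numerical error. By (8), the pairing with $z_t$ stays negative. The computed multiplier is therefore an exact certificate. This completes the proof of Theorem 1. $\blacksquare$

## VI. Example

A feeder shows why mismatches must be measured in a norm adapted to the network. Take buses $0,\dots,\ell$ joined in a path by unit susceptances. Bus $0$ is the slack bus at unit voltage, and the only specified injection is $Q_\ell=-1$.

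The profile $v_k=1-k/(2\ell)$ solves (1) at $t=1/(4\ell)$. Take $\gamma_k=k/v_k$, $\lambda=0$ and $\mu_0=1/2$. The matrix $A_y$ has nonpositive off-diagonal entries and the positive null vector $v$, so it is positive semidefinite. Since $\langle y,z_t\rangle=1/2-2\ell t$, we obtain $\eta=1/(4\ell)$.

Now take $v_k=1-k^2/(2\ell^2)$. Its mismatch at each intermediate bus is at most $\ell^{-2}$, yet it serves the load at multiplier $(2-1/\ell)\eta$. A per-bus tolerance must therefore be of order $\ell^{-2}$ to give even constant relative accuracy. The norm $N$ assigns this mismatch a size of order one.

## VII. Conclusion and Future Work

We have shown that the insolvability condition and margins of [1] can be evaluated to fixed relative accuracy in nearly linear time on lossless inductive networks of any topology. The result assumes polynomially bounded data and a linearized voltage rise that is at most polylogarithmic. The second condition is automatic when PQ buses do not inject reactive power.

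This is a complexity result. The exponents of $\log n$ and $1/\varepsilon$ are large, and we have not implemented the algorithm. Chordal methods remain preferable for networks of small treewidth. The theorem concerns the value of the relaxation and does not bound its gap to the true loading limit.

General lossy networks remain open. With losses, the coefficient of $|\nabla V|^2$ in (3) also depends on the active power multipliers and can be negative, which invalidates Lemma 5. It is also open whether the dependence on $\Gamma$ can be removed, and whether the method extends to the relaxation of optimal power flow with engineering limits.
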